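# Generic Internal Stability of Convex Set Optimization Problems in the Image Space

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the internal stability of set optimization problems on reflexive Banach spaces, with no norm compactness or domination assumption. The objective map is cone convex, and the conical extensions of its values are closed and vary uniformly continuously, in the Hausdorff sense, on bounded sets. The feasible sets are closed and convex, and they converge in the sense of Attouch-Wets. We prove that every minimal value with a bounded approximate level set is, after conical extension, a Wijsman limit of minimal values of the perturbed problems. The convergence holds in the Hausdorff sense on a subset of these values that is a dense $G_\delta$ for the Wijsman topology and does not depend on the perturbation. For boundedly generated objective maps, Hausdorff convergence holds at all these values, in all such problems, if and only if the dual cone is norm locally compact.

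**Keywords** Set optimization · Internal stability · Cone convexity · Set-convergence · Baire category

**Mathematics Subject Classification (2020)** 49J53 · 90C31 · 54E52

## 1 Introduction

In set optimization, the values of a set-valued map are compared by an order relation between sets [1]. A problem is internally stable in the image space when its minimal values are limits of minimal values of perturbed problems.

This property was studied by Gutiérrez, Miglierina, Molho and Novo [2]. Their Theorem 4.1 gives Kuratowski-Painlevé convergence along a subsequence. It assumes that the perturbed problems have the domination property, and that the relevant sequences of minimal values have convergent subsequences lying in a compact set. Their Theorem 4.2 avoids compactness, but it keeps the domination property and gives only the lower half of the Hausdorff convergence of the conical extensions. They ask, in [2, Section 5], whether the convexity notions of [3] lead to alternative internal stability results, as convexity does in vector optimization [4,5].

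Later work went in several directions. Karuna and Lalitha [6] proved internal stability in the image and decision spaces under compactness and domination assumptions. Related results, other order relations and other convergences are found in [7–9]. Convexity and recession cones were used in [10,11] to obtain Kuratowski-Painlevé convergence of solution sets in the decision space. In infinite-dimensional vector optimization, stability is usually derived from strict minimality [5,12]. For a weakly compact convex set and a cone with a base, a minimal point is strictly minimal if the base is bounded, or if it is a point of weak-to-norm continuity. In general, however, there may be no strictly minimal point at all [13].

Our main result, Theorem 4.1, answers the question of [2] for a reflexive decision space, any normed image space and any closed convex proper cone. Besides convexity, it requires uniform continuity on bounded sets, an Attouch-Wets type convergence of the feasible sets, and one bounded approximate level set of the original problem. The existence of perturbed minimal values is part of the conclusion, and the whole sequence of their conical extensions converges in the sense of Wijsman. For most minimal values, in the sense of Baire category, both halves of the Hausdorff convergence hold.

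The word "most" cannot be removed. For boundedly generated maps, Theorem 5.1 identifies exactly the cones for which exceptional values never occur. The Lorentz cone of an infinite-dimensional Hilbert space is not among them, although no exceptions occur for it in convex vector optimization. We are not aware of earlier versions of the generic statement or of this characterization.

Section 2 fixes the terminology. Section 3 proves generic internal stability for families of sets, without convexity. Section 4 treats convex problems, and Section 5 characterizes the ordering cones.

## 2 Preliminaries and Notations

Throughout, $Y$ is a real normed space and $K\subset Y$ is a closed convex cone with $\{0\}\ne K\ne Y$. The closed unit ball of a normed space $Z$ is $\mathbb B_Z$. The dual cone is $K^+:=\{\varphi\in Y^*:\varphi\ge0\text{ on }K\}$. It is called *locally compact* if $K^+\cap\mathbb B_{Y^*}$ is norm compact. By the Hahn-Banach theorem,

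$$p(v):=\max\{d(v,K),d(-v,K)\}=\sup\{|\varphi(v)|:\varphi\in K^+\cap\mathbb B_{Y^*}\}. \tag{1}$$

Thus $p$ is a seminorm. It is an equivalent norm when $K$ is normal.

### 2.1 Set-Convergences

We refer to [14] for set-convergences. We write $e(C,D):=\sup_{c\in C}d(c,D)$, with $e(\emptyset,D):=0$, and $\operatorname{Li}C_n:=\{y:d(y,C_n)\to0\}$.

Let $\mathscr P_K(Y)$ be the collection of the nonempty sets $C\subset Y$ whose *conical extension* $C+K$ is closed. It contains all nonempty compact sets. For $C,D\in\mathscr P_K(Y)$, put $d_C(y):=d(y,C+K)$. Then

$$d_C(y)=\inf_{c\in C}d(y-c,K),\qquad d_C(y)\le d_C(y')+d(y-y',K). \tag{2}$$

In particular, $d_C$ is 1-Lipschitz with respect to $p$. Taking $y'\in D$ in (2), we obtain

$$e_K(D,C):=e(D+K,C+K)=\sup_{y\in D}d_C(y)=\sup_{y\in Y}\big(d_C(y)-d_D(y)\big), \tag{3}$$

$$D\subset\operatorname{Li}(C_n+K)\iff\limsup_n d_{C_n}(y)\le d_D(y)\ \text{ for all }y\in Y. \tag{4}$$

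The Hausdorff distance between $C+K$ and $D+K$ is therefore

$$h(C,D):=\max\{e_K(C,D),e_K(D,C)\}=\sup_{y\in Y}|d_C(y)-d_D(y)|\in[0,\infty].$$

The *Wijsman topology* on $\mathscr P_K(Y)$ is the topology of pointwise convergence of the functions $d_C$. We denote convergence in it by $C_n+K\xrightarrow{W}C+K$. This implies Kuratowski-Painlevé convergence of $C_n+K$ to $C+K$. Topological terms applied to families of sets refer to the Wijsman topology, unless they carry the prefix $h$.

### 2.2 Continuity and Convexity Notions for Set-Valued Maps

Let $\Omega$ be a subset of a Banach space $X$ and let $F:\Omega\to\mathscr P_K(Y)$. For $A\subset\Omega$, put $\mathcal F_A:=\{F(x):x\in A\}$. The terms *$h$-continuous*, *uniformly $h$-continuous* and *$h$-Lipschitz* refer to the norm of $X$ and to $h$.

We call $F$ *boundedly generated* if, for every bounded $L\subset\Omega$, there is $R>0$ such that

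$$F(x)\subset\operatorname{cl}\big((F(x)\cap R\mathbb B_Y)+K\big)\quad\text{for all }x\in L. \tag{5}$$

This holds, for instance, if $F$ maps bounded sets into bounded sets.

Now let $\Omega$ be convex. For $x,x'\in\Omega$ and $\lambda\in[0,1]$, write $x_\lambda:=\lambda x+(1-\lambda)x'$. The following notions are standard (see [3]). Each condition is required for all $x,x',\lambda$.

1. $F$ is *$K$-convex* if $\lambda F(x)+(1-\lambda)F(x')\subset F(x_\lambda)+K$.
2. $F$ is *naturally $K$-quasiconvex* if $\mu F(x)+(1-\mu)F(x')\subset F(x_\lambda)+K$ for some $\mu\in[0,1]$.
3. $F$ is *$K$-quasiconvex* if $(F(x)+K)\cap(F(x')+K)\subset F(x_\lambda)+K$.

We shall only need that $x\mapsto d_{F(x)}(y)$ be quasiconvex for every $y\in Y$. In this case we call $F$ *distance quasiconvex*.

**Remark 2.1** By the convexity of the norm, naturally $K$-quasiconvex maps are distance quasiconvex, and hence so are $K$-convex maps.

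If $K$ has an interior point $q$, renorm $Y$ with the unit ball $(K-q)\cap(q-K)\cap\|q\|\mathbb B_Y$. The sum of this ball and $K$ is $K-q$. For $t\ge0$, the inequality $d_C(y)\le t$ then means that $y+tq\in C+K$. Thus every $K$-quasiconvex map is distance quasiconvex for this equivalent norm. Hausdorff and Kuratowski-Painlevé convergence are unaffected by the renorming.

We shall use the following theorem of Namioka.

**Proposition 2.1** (see [15]) *Every nonempty weakly compact subset $L$ of a Banach space contains a point at which the identity from $(L,\text{weak})$ to $(L,\text{norm})$ is continuous.*

### 2.3 $l$-Minimality and Saturated Families

For $C,D\in\mathscr P_K(Y)$, the relation $C\lesssim^l D$ means $D\subset C+K$, or equivalently $d_C\le d_D$. We write $C\sim^l D$ if $d_C=d_D$.

A *family* is a nonempty subcollection $\mathcal G$ of $\mathscr P_K(Y)$. An element $B\in\mathcal G$ is *$l$-minimal*, written $B\in l\text{-Min}(\mathcal G)$, if $C\in\mathcal G$ and $C\lesssim^l B$ imply $C\sim^l B$. The family has the *$l$-domination property* [16] if for each $C\in\mathcal G$ there is $B\in l\text{-Min}(\mathcal G)$ with $B\lesssim^l C$.

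For a nonempty finite set $P\subset Y$ and $r>0$, put

$$\mathcal U(P,r):=\{C\in\mathcal G: d_C(y)\le r\text{ for all }y\in P\}.$$

This set is *hereditary*: together with $C$, it contains every $C'\in\mathcal G$ with $C'\lesssim^l C$. Its $l$-minimal elements are therefore exactly the elements of $l\text{-Min}(\mathcal G)\cap\mathcal U(P,r)$.

**Definition 2.1** A family $\mathcal G$ is *saturated* if a system of inequalities $d_C(y_i)\le r_i$, $i\in I$, has a solution $C\in\mathcal G$ whenever each of its finite subsystems has one.

Saturation is compactness for a topology coarser than the Wijsman topology. It does not require the members of $\mathcal G$ to be compact, or even bounded.

**Lemma 2.1** *Let $L\subset X$ be nonempty and weakly compact, and let $F:L\to\mathscr P_K(Y)$. If every function $x\mapsto d_{F(x)}(y)$ is weakly lower semicontinuous on $L$, then $\mathcal F_L$ is saturated. This semicontinuity holds if $L$ is convex and $F$ is $h$-continuous and distance quasiconvex.*

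*Proof* The sets $\{x\in L:d_{F(x)}(y_i)\le r_i\}$ are weakly compact, so the first assertion follows from the finite intersection property. Under the last assumptions these sets are closed and convex, hence weakly closed. □

## 3 Generic Internal Stability

No convexity is assumed in this section. We first show that the minimal elements of a saturated family form a Baire space.

**Proposition 3.1** *Let $\mathcal G$ be saturated and let $\mathcal M:=l\text{-Min}(\mathcal G)$.*

1. *$\mathcal G$ has the $l$-domination property.*
2. *If $B\in\mathcal M$, then the sets $\mathcal U(P,r)$, with $P\subset B$ finite and $r>0$, form a neighbourhood base at $B$ in $\mathcal G$.*
3. *$\mathcal M$ is a Baire space.*

*Proof* 1. Let $\{C_i\}$ be a chain in $\mathcal G$. Consider the inequalities $d_C(y)\le d_{C_i}(y)$, for all $y$ and all $i$. Every finite subsystem is solved by a member of the chain, so the chain has a lower bound in $\mathcal G$. Zorn's lemma gives the assertion.

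2. These sets are neighbourhoods of $B$, and the intersection of two of them contains a third. It therefore suffices, given $y\in Y$ and $\varepsilon>0$, to find one on which $|d_C(y)-d_B(y)|<\varepsilon$. Consider the system

$$d_C(b)\le r\quad(b\in B,\ r>0),\qquad d_C(y)\le d_B(y)-\varepsilon .$$

A solution $C\in\mathcal G$ would satisfy $B\subset C+K$. Minimality would give $d_C=d_B$, contradicting the last inequality. By saturation, some finite subsystem has no solution. Hence $d_C(y)>d_B(y)-\varepsilon$ on some $\mathcal U(P,r)$ with $P\subset B$.

Choose $b\in B$ with $d(y-b,K)<d_B(y)+\varepsilon/2$. Add $b$ to $P$ and reduce $r$ so that $r\le\varepsilon/2$. By (2), we then also have $d_C(y)<d_B(y)+\varepsilon$ on $\mathcal U(P,r)$.

3. Let $O_1,O_2,\dots$ be dense open subsets of $\mathcal M$, and let $N_0\subset\mathcal M$ be nonempty and open. Suppose that $N_{k-1}$ has nonempty interior in $\mathcal M$. Choose $B_k\in O_k\cap\operatorname{int}N_{k-1}$. By part 2, there are a finite $P_k\subset B_k$ and $r_k>0$ with

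$$N_k:=\mathcal M\cap\mathcal U(P_k,r_k)\subset O_k\cap N_{k-1}.$$

Since $N_k$ is a neighbourhood of $B_k$, the induction continues.

The set $B_k$ belongs to $\mathcal U(P_j,r_j)$ for all $j\le k$. By saturation, some $C\in\mathcal G$ belongs to every $\mathcal U(P_j,r_j)$. Choose $M\in\mathcal M$ with $M\lesssim^l C$. By heredity, $M$ belongs to every $N_j$, so $M\in N_0\cap\bigcap_jO_j$. □

**Definition 3.1** An element $B\in l\text{-Min}(\mathcal G)$ is *regular* if, for every $\varepsilon>0$, it has a neighbourhood $N$ in $l\text{-Min}(\mathcal G)$ such that $h(M,B)\le\varepsilon$ for all $M\in N$. The set of regular elements is denoted by $\operatorname{Reg}(\mathcal G)$.

Let $O(\varepsilon)$ be the union of the open subsets of $l\text{-Min}(\mathcal G)$ of $h$-diameter at most $\varepsilon$. Then $\operatorname{Reg}(\mathcal G)=\bigcap_kO(1/k)$, so this is always a $G_\delta$ set. The next theorem gives its density. The proof of the second case adapts the classical argument with minimal upper semicontinuous compact-valued maps (see [17]).

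**Theorem 3.1** *Suppose that one of the following conditions holds:*

1. *$\mathcal G$ is saturated and $h$-separable;*
2. *$\mathcal G=\mathcal F_L$, where $L$ is a nonempty weakly compact subset of a Banach space, $F$ is $h$-continuous on $L$, and every function $x\mapsto d_{F(x)}(y)$ is weakly lower semicontinuous on $L$.*

*Then $\operatorname{Reg}(\mathcal G)$ is a dense $G_\delta$ subset of the nonempty Baire space $\mathcal M:=l\text{-Min}(\mathcal G)$.*

*Proof* In both cases $\mathcal G$ is saturated. By Proposition 3.1, it suffices to show that every nonempty open set $N\subset\mathcal M$ meets $O(2\varepsilon)$, for every $\varepsilon>0$.

1. Let $\{C_k\}$ be $h$-dense in $\mathcal G$. The sets $\{M\in N:h(M,C_k)\le\varepsilon\}$ cover $N$. They are closed in $N$, because $h(\cdot,C_k)$ is a supremum of continuous functions. Since $N$ is a Baire space, one of them has nonempty interior.

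2. For $M\in\mathcal M$, put

$$S(M):=\{x\in L:d_{F(x)}\le d_M\}.$$

This set is nonempty and weakly compact. By minimality, $F(x)\sim^l M$ for every $x\in S(M)$.

Consider the weakly compact subsets of $L$ that meet $S(M)$ for every $M\in N$. The set $L$ is one of them. By compactness, the intersection of a chain of such sets is again such a set. Let $L_0$ be one that is minimal for inclusion.

By Proposition 2.1 and the $h$-continuity of $F$, there are $x_0\in L_0$ and a weakly open set $V\ni x_0$ such that

$$h(F(x),F(x_0))\le\varepsilon\quad\text{for all }x\in L_0\cap V. \tag{6}$$

By the minimality of $L_0$, the weakly compact set $L_0\setminus V$ misses $S(B)$ for some $B\in N$. Hence the weakly compact sets

$$\{x\in L_0\setminus V:d_{F(x)}(b)\le r\},\qquad b\in B,\ r>0,$$

have empty intersection. Consequently, there are a finite $P\subset B$ and $r>0$ such that

$$x\in L_0,\quad F(x)\in\mathcal U(P,r)\quad\Longrightarrow\quad x\in V. \tag{7}$$

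Let $M\in N\cap\mathcal U(P,r)$ and choose $x\in L_0\cap S(M)$. Since $F(x)\sim^l M$, (7) gives $x\in V$. Then (6) gives $h(M,F(x_0))\le\varepsilon$. Thus the neighbourhood $N\cap\mathcal U(P,r)$ of $B$ has $h$-diameter at most $2\varepsilon$. □

Regularity involves only the minimal elements of the original family. We now show that it also controls perturbed families. As in [2], the perturbed minimal elements are chosen below an approximating sequence.

**Theorem 3.2** *Let $\mathcal G$ and $\mathcal G_n$ be families, and let $B\in l\text{-Min}(\mathcal G)$. Assume that:*

1. *$\mathcal G$ is saturated;*
2. *there are $H_n\in\mathcal G_n$ with $B\subset\operatorname{Li}(H_n+K)$;*
3. *every $\mathcal G_n$ has the $l$-domination property;*
4. *$\sup_{W\in\mathcal G_n}\inf_{C\in\mathcal G}e_K(W,C)\to0$.*

*Choose any $B_n\in l\text{-Min}(\mathcal G_n)$ with $B_n\lesssim^l H_n$. Then $B_n+K\xrightarrow{W}B+K$. If $B$ is regular, then $e_K(B_n,B)\to0$. If, in addition, $e_K(B,H_n)\to0$, then $h(B_n,B)\to0$.*

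*Proof* By Assumption 4 and (3), there are $C_n\in\mathcal G$ and $\varepsilon_n\to0$ such that, for large $n$,

$$d_{C_n}-\varepsilon_n\le d_{B_n}\le d_{H_n}. \tag{8}$$

By Proposition 3.1(1), we may take $C_n\in l\text{-Min}(\mathcal G)$.

Assumption 2 and (8) give $d_{C_n}(b)\to0$ for every $b\in B$. By Proposition 3.1(2), it follows that $d_{C_n}\to d_B$ pointwise. The first inequality in (8) now gives $\liminf d_{B_n}\ge d_B$. The second, together with (4), gives $\limsup d_{B_n}\le d_B$. This proves the Wijsman convergence.

If $B$ is regular, then $h(C_n,B)\to0$, because the $C_n$ are minimal and converge to $B$. By (3) and (8),

$$e_K(B_n,B)\le\varepsilon_n+h(C_n,B)\to0.$$

The last assertion follows from $e_K(B,B_n)\le e_K(B,H_n)$. □

**Remark 3.1** Take $\mathcal G=\mathcal F_A$ and $\mathcal G_n=\mathcal F_{A_n}$. Assumptions 1–3 of [2, Theorem 4.1] imply Assumptions 2 and 3 above. The compactness assumption of that theorem is replaced by saturation of the original family and by Assumption 4, which is automatic when $A_n\subset A$.

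Suppose also that $Y$ is separable and $F$ is compact-valued. Then $\mathcal F_A$ is $h$-separable, and Assumption 2 implies $e_K(B,H_n)\to0$. Theorems 3.1 and 3.2 thus give Hausdorff convergence at a dense $G_\delta$ set of minimal values, without any Hausdorff continuity of $F$.

**Remark 3.2** These results also apply to vector optimization. Let $Y$ be a Banach space, let $K$ be normal, let $L\subset Y$ be nonempty and weakly compact, and let $F(x)=\{x\}$. Theorem 3.1(2) applies, and $h(\{x\},\{x'\})=p(x-x')$.

If $\{b\}$ is regular, Theorem 3.2 with $\mathcal G_n=\{\{x_n\}\}$ gives

$$x_n\in L,\quad d(b-x_n,K)\to0\quad\Longrightarrow\quad\|x_n-b\|\to0 .$$

This is strict minimality in the sense of [12,13]. Now let $b$ be any minimal point. By density, there are regular $\{b_n\}$ with $d(b-b_n,K)\to0$. Every weak cluster point of $\{b_n\}$ lies in $L\cap(b-K)=\{b\}$. Hence *every minimal point of $L$ is the weak limit of a sequence of strictly minimal points*.

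In contrast with [13, Theorem 3.2], neither convexity nor a base of $K$ is needed for this density statement. Propositions 3.3 and 3.6 of [13] show, respectively, that normality and weak compactness cannot be omitted.

## 4 Internal Stability of Convex Problems

In this section, $X$ is a reflexive Banach space and $\Omega\subset X$ is closed and convex. The sets $A,A_n\subset\Omega$ are nonempty, closed and convex. We allow the objective to vary, so we consider maps $F,F_n:\Omega\to\mathscr P_K(Y)$ and put $\mathcal F^n_{A_n}:=\{F_n(x):x\in A_n\}$. The case considered in [2] is $F_n=F$.

**Definition 4.1** A value $B\in l\text{-Min}(\mathcal F_A)$ is *level-bounded* if there are a nonempty finite set $P\subset Y$ and $r>\max_{y\in P}d_B(y)$ such that

$$L(P,r):=\{x\in A:d_{F(x)}(y)\le r\text{ for all }y\in P\}$$

is bounded. We denote the set of these values by $\mathcal M_b$, and put $\mathcal R:=\mathcal M_b\cap\operatorname{Reg}(\mathcal F_A)$.

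Neither set depends on the perturbation. Every minimal value is level-bounded if $A$ is bounded, or if $d_{F(x)}(0)\to\infty$ as $\|x\|\to\infty$ in $A$.

**Theorem 4.1** *Assume that:*

1. *$F$ is distance quasiconvex, and uniformly $h$-continuous on bounded subsets of $\Omega$;*
2. *every $F_n$ is distance quasiconvex and $h$-continuous, and $h(F_n(x),F(x))\to0$ uniformly on bounded subsets of $\Omega$;*
3. *$A\subset\operatorname{Li}A_n$, and $e(A_n\cap\rho\mathbb B_X,A)\to0$ for every $\rho>0$.*

*Then the following statements hold.*

(i) *$\mathcal M_b$ is a Baire space, and $\mathcal R$ is a dense $G_\delta$ subset of it.*

(ii) *For every $B\in\mathcal M_b$ there are $x_n\in A_n$, defined for all large $n$, such that $B_n:=F_n(x_n)\in l\text{-Min}(\mathcal F^n_{A_n})$ and*

$$B_n+K\xrightarrow{W}B+K,\qquad e_K(B,B_n)\to0 .$$

*The sequence $\{x_n\}$ is bounded, and each of its weak cluster points $x$ satisfies $x\in A$ and $F(x)\sim^l B$.*

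(iii) *If $B\in\mathcal R$, then the sequence in (ii) can be chosen so that also $h(B_n,B)\to0$.*

*Proof* Fix $B=F(a)\in\mathcal M_b$, with $a\in A$, and take $P$ and $r$ as in Definition 4.1. The set $L:=L(P,r)$ contains $a$ and is bounded, closed and convex, so it is weakly compact. By Lemma 2.1, the family $\mathcal F_L$ is saturated and satisfies condition 2 of Theorem 3.1.

By heredity, $l\text{-Min}(\mathcal F_L)=l\text{-Min}(\mathcal F_A)\cap\mathcal F_L$. Consider

$$N:=\Big\{M\in l\text{-Min}(\mathcal F_A):\max_{y\in P}d_M(y)<r\Big\}.$$

We have $B\in N\subset\mathcal M_b$, and $N$ is open in both $l\text{-Min}(\mathcal F_A)$ and $l\text{-Min}(\mathcal F_L)$. Therefore

$$N\cap\mathcal R=N\cap\operatorname{Reg}(\mathcal F_L). \tag{9}$$

By Theorem 3.1, $N$ is a Baire space and $N\cap\mathcal R$ is dense in it. As $B$ varies, these open sets cover $\mathcal M_b$. Density and being a Baire space are local properties, and $\operatorname{Reg}(\mathcal F_A)$ is a $G_\delta$ set. This proves (i).

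We next localize the perturbed problems. Choose $r'$ with $\max_{y\in P}d_B(y)<r'<r$, and define the closed convex sets

$$L_n:=\{x\in A_n:d_{F_n(x)}(y)\le r'\text{ for all }y\in P\}.$$

Take $a_n\in A_n$ with $a_n\to a$, and put $H_n:=F_n(a_n)$. Assumptions 1 and 2 give $h(H_n,B)\to0$. In particular, $a_n\in L_n$ for large $n$.

*Claim.* If $n_j\to\infty$ and the points $z_j\in L_{n_j}$ form a bounded sequence, then for large $j$ there are $z'_j\in L$ with

$$\|z_j-z'_j\|\to0,\qquad h(F_{n_j}(z_j),F(z'_j))\to0 .$$

Indeed, Assumption 3 provides $z'_j\in A$ satisfying the first limit. Assumptions 1 and 2 then give the second. Since $r'<r$, the second limit implies $z'_j\in L$ for large $j$. This proves the claim.

Choose $\rho>1$ with $L\subset(\rho-1)\mathbb B_X$. Then $\|a_n\|<\rho$ for large $n$. Suppose that $L_n\not\subset\rho\mathbb B_X$ for infinitely many $n$. By convexity, infinitely many $L_n$ contain a point of norm exactly $\rho$. Such points are at distance at least 1 from $L$, which contradicts the claim.

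Thus, for large $n$, the set $L_n$ is contained in $\rho\mathbb B_X$ and is weakly compact. Put $\mathcal G_n:=\{F_n(x):x\in L_n\}$. By Lemma 2.1 and Proposition 3.1, this family has the $l$-domination property. By heredity,

$$l\text{-Min}(\mathcal G_n)\subset l\text{-Min}(\mathcal F^n_{A_n}).$$

The claim now applies to every sequence $z_j\in L_{n_j}$, and therefore

$$\sup_{W\in\mathcal G_n}\ \inf_{C\in\mathcal F_L}h(W,C)\to0 .$$

All the assumptions of Theorem 3.2 hold with $\mathcal G=\mathcal F_L$. Choose $x_n\in L_n$ such that $B_n=F_n(x_n)\in l\text{-Min}(\mathcal G_n)$ and $B_n\lesssim^l H_n$. Theorem 3.2 gives the Wijsman convergence in (ii) and, in view of (9), statement (iii). Moreover, $e_K(B,B_n)\le h(B,H_n)\to0$.

Finally, $\{x_n\}$ is bounded. The claim provides $x'_n\in L$ with $\|x_n-x'_n\|\to0$ and $h(B_n,F(x'_n))\to0$. A weak cluster point $x$ of $\{x_n\}$ is also one of $\{x'_n\}$, so $x\in L$. By weak lower semicontinuity,

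$$d_{F(x)}(y)\le\lim_nd_{F(x'_n)}(y)=d_B(y)\quad\text{for all }y\in Y.$$

The minimality of $B$ gives $F(x)\sim^l B$. □

**Remark 4.1**

1. Assumption 3 holds under Attouch-Wets convergence, and in particular under Hausdorff convergence. It also holds for inner approximations, that is, when $A_n\subset A\subset\operatorname{Li}A_n$. If $\dim X<\infty$, it is Kuratowski-Painlevé convergence.
2. The domination and compactness assumptions of [2, Theorem 4.1] are absent, and no subsequence is extracted. In exchange, we use convexity, level-boundedness, a uniform continuity assumption and upper convergence of the feasible sets. The theorem is thus the convex alternative requested in [2], and it does not formally contain their Theorem 4.1.
3. As in [2, Theorem 4.2], the conclusions concern conical extensions, which are all that the order distinguishes. That theorem gives only $e_K(B,B_n)\to0$. This can hold even when the perturbed values stay far from $B$, as the first example below shows.

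**Example 4.1** Let $Y=\mathbb R$, $K=\mathbb R_+$ and $F_n=F$.

1. *Level-boundedness cannot be omitted.* Let $X=\Omega=\mathbb R^2$, $F(x)=\{x_2\}$, and
$$A=\{x:x_2\ge0\},\qquad A_n=\{x:x_2\ge\max\{-1,-x_1/n\}\}.$$
Assumptions 1–3 hold. The only minimal value is $\{0\}$ on $A$ and $\{-1\}$ on every $A_n$.
2. *Reflexivity cannot be omitted.* If $X$ is a nonreflexive Banach space, James's theorem [18] gives $\varphi\in X^*$ that does not attain its norm. Let $F(x)=\{\varphi(x)\}$, $A=\{0\}$ and $A_n=n^{-1}\mathbb B_X$. Then no perturbed problem has a minimal value.

In two situations there are no exceptional values. The first is close to the known results based on compactness or recession cones [6,10], and is included for comparison.

**Proposition 4.1** *Let Assumption 1 of Theorem 4.1 hold. Then $\mathcal R=\mathcal M_b$ in each of the following cases:*

1. *$\dim X<\infty$;*
2. *$K^+$ is locally compact and $F$ is boundedly generated.*

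*Proof* Let $B\in\mathcal M_b$, and let $L$ be as in the previous proof. By (9), it suffices to show that every net $\{M_i\}\subset\mathcal F_L$ converging to $B$ satisfies $h(M_i,B)\to0$.

1. The set $L$ is compact, so $\mathcal F_L$ is $h$-compact. Every $h$-cluster point $M$ of the net satisfies $d_M=d_B$, and the assertion follows.

2. Take $R$ as in (5). By (2) and (3),

$$h(C,D)=\sup_{y\in R\mathbb B_Y}|d_C(y)-d_D(y)|\quad\text{for all }C,D\in\mathcal F_L .$$

If $\varphi_1,\dots,\varphi_m$ is an $\varepsilon$-net of $K^+\cap\mathbb B_{Y^*}$, then (1) gives $p(v)\le\max_j|\varphi_j(v)|+\varepsilon\|v\|$. Hence $R\mathbb B_Y$ is totally bounded for $p$. The functions $d_{M_i}$ are 1-Lipschitz for $p$, so their pointwise convergence is uniform on $R\mathbb B_Y$. □

## 5 The Role of the Ordering Cone

For data as in Section 4, we call a minimal value $B$ *Hausdorff stable* if

$$\inf\{h(W,B):W\in l\text{-Min}(\mathcal F^n_{A_n})\}\to0 .$$

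We show that the condition on $K^+$ in Proposition 4.1 is necessary. The first step is to embed the ordered unit ball of $\ell^\infty$ into $\mathscr P_K(Y)$.

**Lemma 5.1** *If $K^+$ is not locally compact, then there are $R>0$ and a $K$-convex, boundedly generated map $G:\mathbb B_{\ell^\infty}\to\mathscr P_K(Y)$ such that, for all $s,s'\in\mathbb B_{\ell^\infty}$,*

$$G(s')\lesssim^l G(s)\iff s\le s'\text{ coordinatewise}, \tag{10}$$

$$\|s-s'\|_\infty\le h(G(s),G(s'))\le R\|s-s'\|_\infty . \tag{11}$$

*Proof* The set of norm-one elements of $-K^+$ is complete and not compact. It therefore contains a sequence $\{\chi_i\}$ with $\|\chi_i-\chi_j\|\ge3\eta$ for $i\ne j$, where $\eta>0$. Let $\chi$ be a weak\* cluster point of this sequence, and put $R:=3/\eta$.

If $Z\subset Y^*$ is a finite-dimensional subspace, then $d(\chi_i,Z)\le\eta$ for only finitely many $i$. Otherwise, the nearest points in $Z$ would form an infinite bounded $\eta$-separated set.

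We construct $\psi_k\in\{\chi_i:i\ge1\}$ and $y_k\in R\mathbb B_Y\cap\ker\chi$ such that

$$\psi_k(y_k)=3,\qquad|\psi_j(y_k)|\le1\quad(j\ne k). \tag{12}$$

Suppose that they have been chosen for the indices below $k$, and let $Z:=\operatorname{span}\{\chi,\psi_1,\dots,\psi_{k-1}\}$. Since $\chi(y_j)=0$ for $j<k$, infinitely many $\chi_i$ satisfy $|\chi_i(y_j)|\le1$ for all $j<k$. Choose $\psi_k$ among them with $d(\psi_k,Z)>\eta$. By the Hahn-Banach theorem, the restriction of $\psi_k$ to $\bigcap_{\varphi\in Z}\ker\varphi$ has norm $d(\psi_k,Z)$. This subspace therefore contains $y_k$ with $\|y_k\|\le R$ and $\psi_k(y_k)=3$. The induction is complete.

For $s\in\mathbb B_{\ell^\infty}$, define

$$Q(s):=\{y\in R\mathbb B_Y:\psi_k(y)\le2+s_k\text{ for all }k\},\qquad G(s):=\operatorname{cl}(Q(s)+K).$$

The graph of $Q$ is convex and $0\in Q(s)\subset R\mathbb B_Y$. Hence $G$ is $K$-convex and boundedly generated.

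By (12), the point $\frac{2+s_k}{3}y_k$ belongs to $Q(s)$. Since $\psi_k\le0$ on $K$, we obtain

$$\sup_{y\in G(s)}\psi_k(y)=2+s_k .$$

This identity and the monotonicity of $Q$ give (10). Since $\|\psi_k\|=1$, the identity also gives the first inequality in (11).

Finally, let $\delta:=\|s-s'\|_\infty$ and $y\in Q(s)$. We have $2+s_k\le(1+\delta)(2+s'_k)$ for every $k$. Thus $y/(1+\delta)\in Q(s')$, and this point is within distance $R\delta$ of $y$. By symmetry, the second inequality in (11) follows. □

The set $E$ in the next proof is modelled on the convex set with an isolated maximal point constructed by Daniilidis, De Bernardi and Miglierina [13, Proposition 3.7].

**Theorem 5.1** *For given $Y$ and $K$, the following statements are equivalent:*

1. *$K^+$ is locally compact;*
2. *for all data satisfying the assumptions of Theorem 4.1 with $F$ boundedly generated, every level-bounded minimal value is Hausdorff stable.*

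*If statement 1 fails, then there is a counterexample to statement 2 with the following properties: $X$ is a separable Hilbert space and $\Omega=\mathbb B_X$; the map $F_n=F$ is $K$-convex and $h$-Lipschitz; $A_n\subset A$ and $e(A,A_n)\to0$; and the minimal values that are not Hausdorff stable are $h$-dense in $l\text{-Min}(\mathcal F_A)$.*

*Proof* Statement 1 implies statement 2 by Theorem 4.1 and Proposition 4.1. Suppose that statement 1 fails, and take $G$ and $R$ from Lemma 5.1.

Let $X$ be the Hilbert sum of countably many copies of $\mathbb R\times\ell^2$. We write its elements as $x=(x^m)_{m\ge1}$, with $x^m=(t^m,z^m)$. Let $\{u_j\}$ be dense in $\ell^2_+\cap\mathbb B_{\ell^2}$. Let $T:X\to\ell^\infty$ be the linear map whose coordinates enumerate the functionals

$$x\mapsto-t^m,\qquad x\mapsto\langle u_j,z^m\rangle\qquad(j,m\ge1).$$

Then $\|T\|\le1$. The map $F:=G\circ T$ on $\mathbb B_X$ is $K$-convex, boundedly generated and $h$-Lipschitz with constant $R$. By (10),

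$$F(\bar x)\lesssim^l F(x)\iff\bar t^m\le t^m\text{ and }\bar z^m\ge z^m\text{ for all }m. \tag{13}$$

In particular, $F(\bar x)\sim^l F(x)$ only if $\bar x=x$. By (11), for every $m$,

$$z^m=0,\quad\bar z^m\ge0\quad\Longrightarrow\quad h(F(\bar x),F(x))\ge\|\bar z^m\|. \tag{14}$$

Define

$$E:=\{(t,z)\in[0,1]\times\mathbb B_{\ell^2}:0\le z_k\le kt\text{ for all }k\ge1\},$$

$$A:=\{x:2^mx^m\in E\text{ for all }m\},\qquad A_n:=\{x\in A:t^m\ge2^{-m}/n\text{ for all }m\}.$$

The sets $A$ and $A_n$ are nonempty, closed and convex, and $\|x\|^2\le2/3$ on $A$. Given $x\in A$, replacing every $t^m$ by $\max\{t^m,2^{-m}/n\}$ produces a point of $A_n$. Hence $e(A,A_n)\le1/n$, and the assumptions of Theorem 4.1 hold. All minimal values are level-bounded, and they exist by Lemma 2.1 and Proposition 3.1.

We first show that

$$\bar x\in A_n,\quad F(\bar x)\in l\text{-Min}(\mathcal F_{A_n})\quad\Longrightarrow\quad\|\bar z^m\|=2^{-m}\text{ for all }m. \tag{15}$$

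Suppose that $\|\bar z^m\|<2^{-m}$ for some $m$. Then $\bar z^m_n<2^{-m}\le n\bar t^m$, so the coordinate $\bar z^m_n$ can be increased slightly without leaving $A_n$. By (13), this contradicts minimality.

Now let $x\in A$ with $F(x)\in l\text{-Min}(\mathcal F_A)$, and fix $m$. Let $\tilde x\in A$ be obtained from $x$ by replacing $x^m$ with $0$. We claim that $F(\tilde x)$ is minimal. Suppose that $\bar x\in A$ and $F(\bar x)\lesssim^l F(\tilde x)$. Then $\bar t^m=0$, so $\bar x^m=0$ by the definition of $E$. Replacing this block of $\bar x$ with $x^m$ gives a point $x'\in A$ with $F(x')\lesssim^l F(x)$. Thus $x'=x$, and so $\bar x=\tilde x$.

By (14) and (15),

$$h(W,F(\tilde x))\ge2^{-m}\quad\text{for every }n\text{ and every }W\in l\text{-Min}(\mathcal F_{A_n}).$$

Hence $F(\tilde x)$ is not Hausdorff stable. Since $h(F(\tilde x),F(x))\le\sqrt2\,R\,2^{-m}$ and $m$ is arbitrary, such values are $h$-dense. □

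**Remark 5.1**

1. The example shows that the dense $G_\delta$ set in Theorem 4.1 cannot be replaced by a dense open set. Nor can Wijsman density be replaced by $h$-density, since the Hausdorff stable values form an $h$-closed set.
2. Assumption 3 of Theorem 4.1 cannot be replaced by Mosco convergence. With the same $F$, let $v_n$ have first block $(0,e_n)$ and all other blocks zero, where $\{e_n\}$ is the standard basis of $\ell^2$. The segments $A_n=[0,v_n]$ converge to $A=\{0\}$ in the sense of Mosco, and $F(0)$ is regular in $\mathcal F_A$. The only minimal value on $A_n$ is $F(v_n)$, and $h(F(v_n),F(0))\ge1$ by (14).
3. If $K$ is normal, then $K^+$ is locally compact exactly when $\dim Y<\infty$. Indeed, local compactness makes $\mathbb B_Y$ totally bounded for the equivalent norm $p$.

**Remark 5.2** Vector optimization behaves differently (compare [5,13]). Suppose that $K$ has a bounded base, so that some $\varphi\in K^+$ satisfies $\varphi(k)\ge\|k\|$ on $K$. In Theorem 4.1, let $F_n=F=\{f\}$ be single-valued and $K$-convex.

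With the notation of that proof, $k_n:=f(a_n)-f(x_n)\in K$. The function $\varphi\circ f$ is convex and continuous, and $f(x)=f(a)$ at every weak cluster point $x$ of $\{x_n\}$. Hence $\liminf\varphi(f(x_n))\ge\varphi(f(a))$, and so $\|k_n\|\le\varphi(k_n)\to0$. Every level-bounded minimal value is therefore Hausdorff stable.

The Lorentz cone $\{(t,z)\in\mathbb R\times\ell^2:t\ge\|z\|\}$ has a bounded base, but its dual is not locally compact. By Theorem 5.1, this stability property of convex vector problems does not extend to set optimization.

## 6 Conclusions

For convex problems on reflexive spaces, the domination and compactness assumptions of [2] can be dispensed with. Under the assumptions of Theorem 4.1, every level-bounded minimal value is internally stable for the Wijsman convergence of conical extensions, and a dense $G_\delta$ set of them is stable for Hausdorff convergence. For boundedly generated maps, exceptional values are absent from all such problems exactly when the dual cone is locally compact.

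The category argument gives no rate of convergence, and in the decision space it gives only weak cluster points. The counterexample of Section 5 does not have compact values in general. The corresponding characterization for compact-valued maps is not addressed here.

## References

1. Kuroiwa, D.: On set-valued optimization. Nonlinear Anal. 47, 1395–1400 (2001)
2. Gutiérrez, C., Miglierina, E., Molho, E., Novo, V.: Convergence of solutions of a set optimization problem in the image space. J. Optim. Theory Appl. 170, 358–371 (2016)
3. Kuroiwa, D., Tanaka, T., Ha, T.X.D.: On cone convexity of set-valued maps. Nonlinear Anal. 30, 1487–1496 (1997)
4. Lucchetti, R., Miglierina, E.: Stability for convex vector optimization problems. Optimization 53, 517–528 (2004)
5. Miglierina, E., Molho, E.: Convergence of minimal sets in convex vector optimization. SIAM J. Optim. 15, 513–526 (2005)
6. Karuna, Lalitha, C.S.: External and internal stability in set optimization. Optimization 68, 833–852 (2019)
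7. Anh, L.Q., Duy, T.Q., Hien, D.V.: Stability of efficient solutions to set optimization problems. J. Global Optim. 78, 563–580 (2020)
8. Anh, L.Q., Duy, T.Q., Hien, D.V., Kuroiwa, D., Petrot, N.: Convergence of solutions to set optimization problems with the set less order relation. J. Optim. Theory Appl. 185, 416–432 (2020)
9. Geoffroy, M.H.: A topological convergence on power sets well-suited for set optimization. J. Global Optim. 73, 567–581 (2019)
10. Han, Y., Zhang, K., Huang, N.J.: The stability and extended well-posedness of the solution sets for set optimization problems via the Painlevé-Kuratowski convergence. Math. Methods Oper. Res. 91, 175–196 (2020)
11. Peng, Z.Y., Shao, C.Y., Zeng, Y., Xiao, Y.B.: Painlevé-Kuratowski stability of approximate solution sets for perturbed set optimization problems under general ordering sets by recession cone. Taiwanese J. Math. 28, 611–636 (2024)
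12. Bednarczuk, E.: Stability Analysis for Parametric Vector Optimization Problems. Dissertationes Math. 442, Polish Academy of Sciences, Warsaw (2007)
13. Daniilidis, A., De Bernardi, C.A., Miglierina, E.: ABB theorems: results and limitations in infinite dimensions. arXiv:2407.10509 (2024)
14. Beer, G.: Topologies on Closed and Closed Convex Sets. Kluwer, Dordrecht (1993)
15. Namioka, I.: Separate continuity and joint continuity. Pacific J. Math. 51, 515–531 (1974)
16. Hernández, E., Rodríguez-Marín, L.: Existence theorems for set optimization problems. Nonlinear Anal. 67, 1726–1736 (2007)
17. Christensen, J.P.R.: Theorems of Namioka and R. E. Johnson type for upper semicontinuous and compact valued set-valued mappings. Proc. Amer. Math. Soc. 86, 649–655 (1982)
18. James, R.C.: Characterizations of reflexivity. Studia Math. 23, 205–216 (1964)
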